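# Learning Log-concave Distributions on the Integer Lattice: Minimax Rate and Dimension Dependence

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the number of samples needed to learn a log-concave distribution on $\mathbb Z^d$ in total variation. To our knowledge, the answer was known only for $d=1$. We show that it is of exact order $\varepsilon^{-(d+4)/2}$ in every fixed dimension, with no logarithmic factor and no assumption on the support. The dependence on the dimension is superexponential: at least $(cd/\varepsilon)^{d/2}\varepsilon^{-2}$ samples are necessary, and $(Cd\log^3(2d)/\varepsilon)^{d}\varepsilon^{-4}$ are sufficient. The main tool extends Andrews' bound on the vertices of a lattice polytope to points of any given depth. As a first application, we show that the lattice hull of the sample is a rate-optimal estimator of a lattice-convex support. As a second, we obtain the minimax rate under discrete midpoint log-concavity.

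## 1. Introduction

This paper concerns estimating the joint distribution of $d$ counts. We observe independent $X_1,\dots,X_n\in\mathbb Z^d$ with an unknown probability mass function (pmf) $p$. The error of an estimate $\hat p$ is $\|\hat p-p\|_1$, which is twice the total variation distance. Without structure, the sample size must grow with the size of the support. Log-concavity is a standard way to supply structure without choosing a parametric model.

**Definition 1.** A pmf $p$ on $\mathbb Z^d$ is *log-concave* if $p=e^{-V}$ on $\mathbb Z^d$ for some convex $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The class of these pmfs is $\mathcal P_d$. A finite set $A\subset\mathbb Z^d$ is *lattice-convex* if $A=\operatorname{conv}(A)\cap\mathbb Z^d$.

The class contains products of Poisson, binomial and negative binomial laws (with shape at least one). It contains multinomial laws, discrete Gaussians, and the uniform law on contingency tables with given margins. It is closed under conditioning on linear constraints. By Prékopa's theorem, rounding a sample from a log-concave density also produces a member of $\mathcal P_d$.

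The minimax risk of a class $\mathcal C$ and the sample complexity of $\mathcal P_d$ are
$$
R_n(\mathcal C)=\inf_{\hat p}\sup_{p\in\mathcal C}\mathrm E\|\hat p-p\|_1,\qquad N(d,\varepsilon)=\min\{n:R_n(\mathcal P_d)\le\varepsilon\}.
$$

The univariate problem is well understood. Following Chan et al. (2013, 2014), it is known that $N(1,\varepsilon)$ has order $\varepsilon^{-5/2}$; see Diakonikolas, Kane and Stewart (2016). Multivariate work has concentrated on densities. Kim and Samworth (2016) studied the Hellinger risk. In total variation, Diakonikolas, Kane and Stewart (2017) proved a sample bound of $\tilde O_d(\varepsilon^{-(d+5)/2})$, and Kur, Dagan and Rakhlin (2019) identified the rate $n^{-2/(d+4)}$ up to a logarithmic factor.

These multivariate arguments rest on volume, and volume does not control probability on a lattice. A lattice tetrahedron can have arbitrarily large volume and only four lattice points. A convex set can also have all its lattice points on its boundary. For example, every distribution on $\{0,1\}^d$ is log-concave, and a member of $\mathcal P_d$ supported on $\{0,1\}\times\mathbb Z^{d-1}$ can have two unrelated layers. We know of no published bound on $N(d,\varepsilon)$ for $d\ge2$.

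**Contributions:**

- We prove that $R_n(\mathcal P_d)$ has exact order $n^{-2/(d+4)}$ for every $d$. Unlike the bound of Kur, Dagan and Rakhlin (2019) for densities, ours has no logarithmic factor. The estimator also tolerates misspecification.

- The lower bound of Kur, Dagan and Rakhlin (2019) for densities is exponential in $d$. On the lattice, we show that a small constant accuracy already requires $d^{\Theta(d)}$ samples. The hard instances come from dense lattice sphere packings.

- Andrews (1963) bounded the number of vertices of a lattice polytope. Bárány and Larman (1988) bounded the volume of the shallow part of a convex body. We prove a bound of the same form for lattice points at every depth, however thin the set is.

Sections 2.1 and 2.2 develop the geometry. Section 2.3 treats fixed dimension, and Section 2.4 treats growing dimension. Section 3 gives the applications. The proofs are in Appendix S1, and Appendix S2 contains the auxiliary lemmas and quoted results.

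## 2. Log-concave distributions on the lattice

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to factors depending only on $d$. The constants $c,C$ are absolute. Throughout,
$$\gamma=\frac{d-1}{d+1}.$$

### 2.1 Level sets

For $p=e^{-V}\in\mathcal P_d$, define
$$A_t=\{x\in\mathbb Z^d:V(x)<t\},\qquad w(t)=e^{-t}|A_t|.$$
Each $A_t$ is finite and lattice-convex. A log-concave density puts most of its mass at levels near that of its mode. The two-layer example shows that this fails on the lattice, but there are at most $2^d$ clusters of important levels.

**Lemma 1.** There are numbers $t_1,\dots,t_k$, with $k\le2^d$, such that for all $t$,
$$w(t)\le\sum_{l:\,t_l<t}e^{-(t-t_l)/2}.$$
In particular, $\sum_{j\ge1}w(j)^\beta\le2^d/(1-e^{-\beta/2})$ for $0<\beta\le1$.

### 2.2 Shallow points of a lattice-convex set

We define the *depth* of $x\in A$ as the number of ways in which it is a midpoint:
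$$\rho_A(x)=|\{v\in\mathbb Z^d:\ x+v\in A,\ x-v\in A\}|.$$

**Proposition 1.** For every nonempty lattice-convex $A\subset\mathbb Z^d$ and every $q>0$,
$$|\{x\in A:\rho_A(x)\le q\}|\lesssim q^{1-\gamma}|A|^{\gamma}.\tag{2.1}$$

Vertices have depth one. The case $q=1$ therefore contains Andrews' theorem with the number of lattice points in place of the volume, a form due to Averkov et al. (2017). The proof separates regions where lattice counts are comparable to volume from regions whose lattice points lie in few hyperplanes. Bárány and Larman (1998) used a related flatness argument for the integer hull of a ball.

### 2.3 The minimax rate in fixed dimension

A *box* is a set
$$Q=\{y\in\mathbb Z^d:\ \phi(y)\in[-1,1]^d,\ \psi(y)=0\},$$
where $\phi,\psi:\mathbb R^d\to\mathbb R^d$ are affine. The map $\psi$ allows lower-dimensional boxes. Let $\mathcal F$ be the class of convex functions $[-1,1]^d\to[-2,0]$ that are 2-Lipschitz in the maximum norm.

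**Proposition 2.** Let $\beta=(2d-1)/(2d+3)$. The support of each $p\in\mathcal P_d$ is a countable union of boxes $Q_i$, with maps $\phi_i,\psi_i$, such that

(i) $p=h_ie^{-f_i\circ\phi_i}$ on $Q_i$, for some $h_i>0$ and $f_i\in\mathcal F$;

(ii) $\sum_ip(Q_i)^\beta\lesssim1$.

We approximate $p$ finely on heavy boxes and coarsely on light ones, as Gao and Wellner (2017) do for convex functions. Split $[-1,1]^d$ into $m^d$ equal subcubes. Take a $(1/m)$-net of $\mathcal F$ from (F.2) in Appendix S2. On each subcube, replace each element of the net by its value at the center. This gives a class $\mathcal F_m$ of step functions satisfying
$$\log|\mathcal F_m|\lesssim m^{d/2},\qquad \sup_{f\in\mathcal F}\min_{\tilde f\in\mathcal F_m}\|f-\tilde f\|_\infty\le3/m.\tag{2.2}$$

Put
$$\varepsilon=n^{-2/(d+4)},\qquad M=\lceil\varepsilon^{-d/2+1/4}\rceil,\qquad b=\frac8{4d-1},\qquad m_i=\lceil\varepsilon^{-1}i^{-b}\rceil.$$
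Choose any boxes $Q_1,\dots,Q_M$, heights $h_i\ge0$ and step functions $\tilde f_i\in\mathcal F_{m_i}$. Set
$$g(y)=h_ie^{-\tilde f_i(\phi_i(y))}\quad\text{for the first } i \text{ with } y\in Q_i,\tag{2.3}$$
and $g(y)=0$ if there is no such $i$. Let $\mathcal G$ be the class of pmfs of this form, and let $\hat p$ be the minimum distance estimate (F.3) over $\mathcal G$.

**Theorem 1.** For every pmf $p$ on $\mathbb Z^d$,
$$\mathrm E\|\hat p-p\|_1\le3\inf_{p'\in\mathcal P_d}\|p-p'\|_1+C_d\,n^{-2/(d+4)},$$
where $C_d$ depends only on $d$. Moreover, $R_n(\mathcal P_d)\asymp n^{-2/(d+4)}$.

The estimator needs no information about the location, size or orientation of the support. Each unknown box costs a factor $\log n$. Proposition 1 makes the number of boxes polynomially smaller than $\varepsilon^{-d/2}$, so this cost does not appear in the rate.

### 2.4 Growing dimension

**Theorem 2.** For all $d\ge1$ and $0<\varepsilon\le1/400$,
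$$N(d,\varepsilon)\ge\frac1{300\,\varepsilon^2}\Big(\frac d{82\,\varepsilon}\Big)^{d/2}.$$

Suppose a positive definite quadratic form is at least $a$ on all nonzero lattice vectors. Then it keeps a convex extension after an arbitrary perturbation in $[0,a]$ at every lattice point. For a dense sphere packing, the corresponding discrete Gaussian is spread over at least $(cd/a)^{d/2}$ points, and their probabilities must be learned separately.

The constant $C_d$ in Theorem 1 is too large to be compared with this bound. We therefore use a second approximation, based on the subspace flatness theorem of Reis and Rothvoss (2023). A *lattice polyhedron* is the set of integer solutions of finitely many linear inequalities.

**Proposition 3.** Let $0<\varepsilon<1$ and $\kappa=Cd\log^3(2d)/\varepsilon$, with $C$ sufficiently large. Every lattice-convex $A\subset\mathbb Z^d$ has a subset $A'$ with $|A'|\ge(1-\varepsilon)|A|$ that is a disjoint union of lattice polyhedra, defined by at most $3d\kappa^d$ inequalities in total.

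**Theorem 3.** For all $d\ge1$ and $0<\varepsilon<1$,
$$N(d,\varepsilon)\le\frac1{\varepsilon^4}\Big(\frac{Cd\log^3(2d)}{\varepsilon}\Big)^d.$$

**Remark 1.** For $\varepsilon\le1/400$, Theorems 2 and 3 show that $\log N(d,\varepsilon)$ is within absolute constant factors of $d\log(d/\varepsilon)$. For fixed $\varepsilon$, they give
$$d^{(1/2-o(1))d}\le N(d,\varepsilon)\le d^{(1+o(1))d}.$$

## 3. Applications of the main results

### 3.1 Estimating a lattice-convex support

Let $u_A$ be the uniform pmf on $A$, and let $\mathcal U_d$ be the class of all $u_A$ with $A$ lattice-convex. For convex bodies, the convex hull of the sample attains the optimal rate $n^{-2/(d+1)}$ (Bárány and Larman, 1988; Brunel, 2016). Proposition 1 gives the lattice counterpart.

**Theorem 4.** Let $\hat A=\operatorname{conv}(X_1,\dots,X_n)\cap\mathbb Z^d$. Then
$$\sup_{u_A\in\mathcal U_d}\mathrm E\|u_{\hat A}-u_A\|_1\asymp R_n(\mathcal U_d)\asymp n^{-2/(d+1)}.$$

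### 3.2 Midpoint log-concave distributions

Let $\mathcal L_d$ be the class of pmfs satisfying
$$p(x)p(y)\le p\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big)\,p\Big(\Big\lfloor\frac{x+y}2\Big\rfloor\Big)\quad\text{for all }x,y\in\mathbb Z^d,\tag{3.1}$$
with coordinatewise rounding. This says that $-\log p$ is $L^\natural$-convex. Such functions have convex extensions (Murota, 2003, Chapter 7), so $\mathcal L_d\subset\mathcal P_d$. Robeva et al. (2018) studied maximum likelihood under the continuous version of this constraint. On the lattice, the stronger constraint does not improve the exponent in total variation.

**Theorem 5.** $R_n(\mathcal L_d)\asymp n^{-2/(d+4)}$.

## 4. Conclusions

We have determined the minimax rate for learning log-concave distributions on $\mathbb Z^d$ in every fixed dimension, and shown that the sample complexity at a small fixed accuracy is $d^{\Theta(d)}$. We have not determined the constant in this exponent, which lies between $1/2$ and $1$. Our two upper bounds are also separate, and we do not know whether $d^{O(d)}\varepsilon^{-(d+4)/2}$ samples always suffice. Finally, we make no claim that the minimum distance estimates can be computed efficiently.

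## Appendix S1. Proofs of the main results

Write $G(S)=|S\cap\mathbb Z^d|$. For a compact convex set $K$ and $z\in K$, let
$$B(z)=\{v:z+v\in K,\ z-v\in K\}.$$
This set is symmetric and convex, and $z+B(z)$ is the Macbeath region at $z$. If $K=\operatorname{conv}(A)$ with $A$ lattice-convex, then $\rho_A(x)=G(B(x))$ for $x\in A$. Lemmas 2–4 and (F.1)–(F.7) are stated in Appendix S2.

### Proof of Lemma 1

Consider a residue class modulo $2\mathbb Z^d$ that meets the support. Let $x_l$ maximize $p$ on this class, and put $t_l=V(x_l)$. The class misses $A_t$ unless $t_l<t$.

The map $x\mapsto(x+x_l)/2$ sends the points of $A_t$ in this class injectively to lattice points of probability at least $e^{-(t+t_l)/2}$. There are at most $e^{(t+t_l)/2}$ such points. Multiplying by $e^{-t}$ and summing over the classes proves the first claim. The second follows from the subadditivity of $u\mapsto u^\beta$. ∎

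### Proof of Proposition 1

Call $x\in A$ *shallow* if $\rho_A(x)\le q$. We may assume $1\le q\le|A|$. For $d=1$, there are at most $2q$ shallow points. Let $d\ge2$, and assume the result in dimension $d-1$.

Suppose $A'\subset A$ is lattice-convex and lies in a hyperplane. An affine lattice isomorphism identifies $A'$ with a lattice-convex subset of $\mathbb Z^{d-1}$ and preserves its depths. Since $\rho_{A'}\le\rho_A$, the induction hypothesis gives
$$|\{x\in A':x\text{ is shallow}\}|\lesssim q^{2/d}|A'|^{1-2/d}.\tag{S1}$$
Whenever the bound (S1) holds with $A'=A$, it implies (2.1), because $q\le|A|$ and $2/d>1-\gamma$. We may thus assume that $K=\operatorname{conv}(A)$ has nonempty interior.

*Step 1: two local bounds.* For $z\in\operatorname{int}K$, let $\lambda(z)$ be the least $\lambda$ such that $\lambda B(z)$ contains $d$ linearly independent lattice vectors. By Lemma 3, $\lambda$ is continuous. Define the lattice-convex set
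$$A(z)=A\cap(z+2dB(z)).$$

If $\lambda(z)\le1/d$, rounding coordinates with respect to those $d$ vectors shows that
$$\mathbb Z^d+\tfrac12B(z)=\mathbb R^d.\tag{S2}$$
By Lemma 2(c), it follows that $\operatorname{vol}B(z)\ge1$ and
$$|A(z)|\lesssim\operatorname{vol}B(z).\tag{S3}$$

If $\lambda(z)\ge1/d$, use Lemma 2(a) to cover $A(z)$ by at most $(1+16d^2)^d$ translates of $B(z)/(4d)$. The lattice points in one translate have differences in $B(z)/(2d)$, so they lie in a hyperplane. Applying (S1) to each piece gives
$$|\{x\in A(z):x\text{ is shallow}\}|\lesssim q^{2/d}|A(z)|^{1-2/d}.\tag{S4}$$

*Step 2: the center.* Let $o$ be the centroid of $K$. The classical inclusion $K-o\subset-d(K-o)$ gives $K\subset o+dB(o)$, so $A(o)=A$. If $\lambda(o)\ge1/d$, then (S4) finishes the proof.

Assume from now on that $\lambda(o)<1/d$. By (S2) and Lemma 2(c),
$$\operatorname{vol}K\lesssim\operatorname{vol}\big(\tfrac12B(o)\big)\le G(o+B(o))\le|A|.\tag{S5}$$

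*Step 3: a region for each shallow point.* Let $x$ be shallow. If $x\in\operatorname{int}K$ and $\lambda(x)\le1/d$, put $z(x)=x$. In this case Lemma 2(b) gives $\operatorname{vol}B(x)\le2^dq$.

Otherwise, $\lambda$ exceeds $1/d$ somewhere on the open segment from $x$ to $o$. For $x\in\partial K$, this holds because $\operatorname{vol}B(z)\to0$ as $z\to x$. By continuity, we can choose $z(x)=(1-t)x+to$ with $\lambda(z(x))=1/d$. Convexity gives $tB(o)\subset B(z(x))$, and hence
$$x-z(x)=t(x-o)\in dB(z(x)).$$

In both cases, $x\in z+dB(z)$ for $z=z(x)$. Writing $u=\operatorname{vol}B(z)$, we also have
$$|\{y\in A(z):y\text{ is shallow}\}|\lesssim\min\{u,\ q^{2/d}u^{1-2/d}\}.\tag{S6}$$
In the first case, this follows from (S3) and $u\le2^dq$. In the second, it follows from (S3) and (S4).

*Step 4: summation.* Among the points $z(x)$, choose a maximal family $\mathcal Z$ for which the sets $z+B(z)/5$ are disjoint. By Lemma 3, every shallow point lies in $z+(\frac12+\frac{3d}2)B(z)$ for some $z\in\mathcal Z$, and therefore in $A(z)$.

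Consider the $z\in\mathcal Z$ with $u<\operatorname{vol}B(z)\le2u$. Their disjoint sets $z+B(z)/5$ have volume at least $5^{-d}u$. By Lemma 3, these sets lie in
$$\{y\in K:\operatorname{vol}B(y)\le2(6/5)^du\}.$$
By (F.1) and (S5), the number of such $z$ is $\lesssim(|A|/u)^\gamma$. Taking $u=2^iq$ and using (S6), the number of shallow points is
$$\lesssim q^{1-\gamma}|A|^\gamma\sum_{i\in\mathbb Z}2^{-i\gamma}\min\{2^i,2^{i(1-2/d)}\}.$$
The series converges because $1-2/d<\gamma<1$. ∎

### Proof of Proposition 2

Fix an integer $j\ge1$ for which $D_j=A_j\setminus A_{j-1}$ is nonempty. Since $V\ge0$ on $\mathbb Z^d$, these sets partition the support. Take $K=\operatorname{conv}(A_j)$ and $\rho=\rho_{A_j}$.

Choose a maximal set $S_j\subset D_j$ for which the sets $x+B(x)/5$ are disjoint. By Lemma 3, the sets $x+B(x)/2$, $x\in S_j$, cover $D_j$. For $x\in S_j$ and $v\in B(x)$, convexity gives
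$$j>V(x+v)\ge2V(x)-V(x-v)>j-2.\tag{S7}$$

By Lemmas 2(b) and 3, the set $x+B(x)/5$ contains at least $21^{-d}\rho(x)$ lattice points $y$, and each satisfies $\rho(y)\le6^d\rho(x)$. Since $\gamma<\beta<1$, Proposition 1 yields
$$\sum_{x\in S_j}\rho(x)^\beta\lesssim\sum_{y\in A_j}\rho(y)^{\beta-1}\lesssim\sum_{i\ge0:\ 2^i\le|A_j|}2^{i(\beta-\gamma)}|A_j|^\gamma\lesssim|A_j|^\beta.\tag{S8}$$

We next pass to boxes. Fix $x\in S_j$, and let $B=B(x)$ have dimension $r$. An Auerbach basis gives a symmetric $r$-dimensional parallelepiped $P$ with $P\subset B/4\subset dP$. By Lemma 2(a), at most $(1+4d)^d$ translates $y+P$, with $y\in x+B/2$, cover $x+B/2$. Each satisfies $y+2P\subset x+B$.

Use affine coordinates in which $y+P=[-1,1]^r$. By (S7), $V-j$ is convex with values in $[-2,0]$ on $[-2,2]^r$. It is therefore 2-Lipschitz on $[-1,1]^r$. Adding $d-r$ dummy coordinates gives a member of $\mathcal F$. Hence $Q=(y+P)\cap\mathbb Z^d$ is a box satisfying (i) with height $e^{-j}$, and $p(Q)\le e^{2-j}\rho(x)$.

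Finally, (S8) and Lemma 1 give $\sum_Qp(Q)^\beta\lesssim\sum_jw(j)^\beta\lesssim1$. ∎

### Proof of Theorem 1

*Approximation.* Put $s=4/(2d-1)$. Then $1/\beta=1+s$, $2/d<b<s$ and $M\ge\varepsilon^{-1/s}$.

Let $p'\in\mathcal P_d$, and sort the nonempty boxes of Proposition 2 by decreasing mass. Then $p'(Q_i)\lesssim i^{-1-s}$. Keep the first $M$ boxes, adding empty ones if necessary. Replace each $f_i$ by its approximation in $\mathcal F_{m_i}$, and define $g$ by (2.3). Since $e^{3/m}-1\le20/m$,
$$\|g-p'\|_1\le20\sum_{i\le M}\frac{p'(Q_i)}{m_i}+\sum_{i>M}p'(Q_i)\lesssim\varepsilon\sum_{i\ge1}i^{b-1-s}+M^{-s}\lesssim\varepsilon.$$
Normalizing $g$ at most doubles this error and gives a member of $\mathcal G$.

*Complexity.* Fix $y_1,\dots,y_n\in\mathbb Z^d$. We count the subsets of these points cut out by the sets $\{g>g'\}$, with $g,g'\in\mathcal G$, in three stages.

First, choose the step functions. By (2.2) and $bd/2>1$, the logarithm of the number of choices is
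$$\lesssim\sum_{i\le M}m_i^{d/2}\lesssim M+\varepsilon^{-d/2}\sum_{i\ge1}i^{-bd/2}\lesssim\varepsilon^{-d/2}.$$

Second, determine which boxes and subcubes contain each $y_l$. The $2M$ boxes have $4Md$ scalar coordinate maps, each with $d+1$ real parameters. For each map, we compare its $n$ values with at most $m_i+1\le n+1$ fixed thresholds. By (F.4), there are at most $(5n^2)^{4Md(d+1)}$ outcomes.

Third, with these choices fixed, each $g(y_l)-g'(y_l)$ is a fixed linear function of the $2M$ heights. By (F.4), there are at most $(2n+1)^{2M}$ sign patterns.

The shatter coefficient therefore satisfies
$$\log(2\Pi(n))\lesssim\varepsilon^{-d/2}+M\log(2n)\lesssim\varepsilon^{-d/2},$$
because $\varepsilon^{1/4}\log(2n)\lesssim1$. Since $\varepsilon^{-d/2}/n=\varepsilon^2$, (F.3) proves the upper bound. The matching lower bound is Theorem 2, applied with accuracy $c_dn^{-2/(d+4)}$ for a small $c_d>0$. ∎

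### Proof of Theorem 2

Let $\Phi$ be the quadratic form in (F.5). Put $\delta=5\varepsilon$ and $a=3\delta$.

We first check that $a\Phi+\theta$ has a convex extension for every $\theta:\mathbb Z^d\to[0,a]$. For $x\in\mathbb Z^d$, the function
$$\ell_x(y)=a\Phi(y)-a\Phi(y-x)+\theta(x)$$
is affine in $y$ and equals $a\Phi+\theta$ at $x$. At every other lattice point, $\Phi(y-x)\ge1$, so $\ell_x(y)\le a\Phi(y)+\theta(y)$. Thus $\sup_x\ell_x$ is a convex extension.

Let $p_0=e^{-a\Phi}/Z$ be the discrete Gaussian on $\mathbb Z^d$. A Gaussian has a positive Fourier transform, so Poisson summation gives
$$Z\ge\int e^{-a\Phi}=\frac{(\pi/a)^{d/2}}{\sqrt{\det\Phi}}\ge\Big(\frac d{2ea}\Big)^{d/2}\ge\Big(\frac d{82\varepsilon}\Big)^{d/2}\ge2.$$

For an odd function $\sigma:\mathbb Z^d\setminus\{0\}\to\{\pm1\}$, set $\sigma(0)=0$ and
$$p_\sigma(x)=p_0(x)(1+\delta\sigma(x)).$$
This is a pmf because $p_0$ is even. It belongs to $\mathcal P_d$ because $\log\frac{1+\delta}{1-\delta}\le a$.

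Flipping $\sigma$ on one pair $\{x,-x\}$ changes $p_\sigma(x)$ by $2\delta p_0(x)$. The Kullback–Leibler divergence between the two pmfs is
$$2\delta p_0(x)\log\frac{1+\delta}{1-\delta}\le\frac{6\delta^2}Z.$$
If $n\le Z/(12\delta^2)=Z/(300\varepsilon^2)$, Pinsker's inequality bounds the total variation between the two sample laws by $1/2$. Lemma 4 then gives
$$R_n(\mathcal P_d)\ge\frac\delta2\Big(1-\frac1Z\Big)\ge\frac\delta4>\varepsilon.\qquad∎$$

### Proof of Proposition 3

The recursion below is the one used for integer programming by Dadush (2012) and Reis and Rothvoss (2023). Put $\tau=\varepsilon/(3d)$. We show by induction on the affine dimension $r$ of $A$ that $3d\kappa^r$ inequalities suffice. For $r=0$, a single point needs $2d$ inequalities.

For $r\ge1$, identify $\operatorname{aff}(A)\cap\mathbb Z^d$ with $\mathbb Z^r$. Let $K=\operatorname{conv}(A)\subset\mathbb R^r$, and let $\mu$ be its covering radius, as defined in (F.6).

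*Case 1: $\mu\ge\tau$.* Take the projection $\pi$, of rank $k\geq 1$, from (F.6). The translates of $\mu\pi K$ by the lattice $\pi\mathbb Z^r$ cover the range of $\pi$. Lemma 2(c), applied in this lattice, gives
$$|\pi A|\le(1+\mu)^k\frac{\operatorname{vol}_k(\pi K)}{\det(\pi\mathbb Z^r)}\le\Big(\frac{C_0(1+\mu)\log^3(2d)}\mu\Big)^k\le\kappa^k.$$
The fibers of $\pi$ thus partition $A$ into at most $\kappa^k$ lattice-convex sets of dimension at most $r-k$. Apply the induction hypothesis to each.

*Case 2: $\mu<\tau$.* Take $z$ and $P$ from (F.7), and write $K_t=z+t(K-z)$. The set $D=\tau(K-z)$ satisfies $\mathbb Z^r+D=\mathbb R^r$. By Lemma 2(c),
$$|A|\le(1+\tau)^r\operatorname{vol}K,\qquad|P\cap\mathbb Z^r|\ge|(K_{1-2\tau}+D)\cap\mathbb Z^r|\ge(1-2\tau)^r\operatorname{vol}K.$$
Hence $A'=P\cap\mathbb Z^r$ contains at least a fraction $(1-3\tau)^r\ge1-\varepsilon$ of $A$. It is defined by at most $\kappa^r$ facet inequalities and $2d$ inequalities for the affine hull. ∎

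### Proof of Theorem 3

We approximate the level sets separately, as Diakonikolas, Kane and Stewart (2017) do for densities. Let $p\in\mathcal P_d$ and $\varepsilon<1/4$. The function
$$\bar p=\sum_{t\in\{\varepsilon,2\varepsilon,\dots\}}(e^{-t}-e^{-t-\varepsilon})\mathbf 1_{A_t}$$
satisfies $e^{-\varepsilon}p\le\bar p\le p$.

Put $T=2\log(2^{d+1}/\varepsilon)$, and keep only the levels $t\in\bigcup_l(t_l,t_l+T]$. By Lemma 1, the discarded mass is at most
$$2^de^{-T/2}\frac{1-e^{-\varepsilon}}{1-e^{-\varepsilon/2}}\le\varepsilon.$$
Replace each remaining $A_t$ by the subset from Proposition 3. The resulting function is at most $p$ and has mass at least $1-3\varepsilon$. After normalization, it is within $6\varepsilon$ of $p$.

This approximation has the form $\sum_ih_i\mathbf 1_{P_i}$, where the lattice polyhedra $P_i$ use at most
$$H=\big\lceil3d\kappa^d\,2^d(T/\varepsilon+1)\big\rceil$$
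inequalities in total. Consider the class of all pmfs of this form, and fix $n$ points. For a pair of such pmfs, there are at most $4^H$ ways to group the inequalities into polyhedra. By (F.4), there are at most $(2n+1)^{2H(d+1)}$ patterns for the inequalities, and then at most $(2n+1)^{2H}$ patterns for the heights. Thus $\log(2\Pi(n))\le CdH\log(3n)$.

By (F.3), the risk is at most $19\varepsilon$ for $n=\lceil CdH\varepsilon^{-2}\log(dH/\varepsilon)\rceil$. This sample size is at most $(C'\kappa)^d\varepsilon^{-3}\log^2(2/\varepsilon)$ for an absolute constant $C'$. Replacing $\varepsilon$ by $\varepsilon/19$ and using $\log^2(2/\varepsilon)\le C/\varepsilon$ completes the proof. ∎

### Proof of Theorem 4

*Upper bound.* Fix $x\in A$, and let $K=\operatorname{conv}(A)$. The number $m$ of observations in $x+B(x)$ is binomial with parameters $n$ and $\rho_A(x)/|A|$. We use the symmetry argument of Wendel (1962). Given $m$, these observations can be written as $x+\sigma_lv_l$, where the $\sigma_l$ are independent uniform signs, independent of the $v_l$.

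If $x\notin\hat A$, some vector $\xi$ satisfies $\sigma_l\langle\xi,v_l\rangle>0$ for all $l$. By (F.4), this has conditional probability at most $(2m+1)^d2^{-m}\lesssim e^{-m/2}$. Averaging over $m$ gives
$$P(x\notin\hat A)\lesssim\exp\{-n\rho_A(x)/(3|A|)\}.$$
By Proposition 1,
$$\mathrm E|A\setminus\hat A|\lesssim\int_0^\infty e^{-t}\,\big|\{x:\rho_A(x)\le3t|A|/n\}\big|\,dt\lesssim|A|\,n^{-2/(d+1)}.$$
The upper bound follows because $\|u_{\hat A}-u_A\|_1=2|A\setminus\hat A|/|A|$.

*Lower bound.* Put $k=\lceil(4n)^{1/(d+1)}\rceil$ and
$$A=\{(y,t)\in\{1,\dots,k\}^{d-1}\times\mathbb Z:\ \|y\|_2^2\le t\le2dk^2\}.$$
This set is lattice-convex, and $4n\le|A|\lesssim k^{d+1}$. Each of the $k^{d-1}$ points $(y,\|y\|_2^2)$ is a vertex, since it is the unique minimizer of $(y',t')\mapsto t'-2\langle y,y'\rangle$ on $A$.

Deleting any subset of these vertices leaves a lattice-convex set of size at least $|A|/2$. Adding or removing one vertex changes its probability by at least $1/|A|$. It changes the sample law by at most $2n/|A|\le1/2$ in total variation. Lemma 4 gives
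$$R_n(\mathcal U_d)\ge\frac{k^{d-1}}{4|A|}\gtrsim n^{-2/(d+1)}.\qquad∎$$

### Proof of Theorem 5

The upper bound follows from Theorem 1. For the lower bound, repeat the construction of Theorem 2 with
$$\Phi(x)=\sum_ix_i^2+\sum_{i<j}(x_i-x_j)^2.$$
We must check that $e^{-a\Phi-\theta}$ satisfies (3.1) whenever $0\le\theta\le a$.

Let $z^+$ and $z^-$ be the upward and downward roundings of $(x+y)/2$. Put $v=x-y$ and $\eta=z^+-z^-\in\{0,1\}^d$, so that $v\equiv\eta\pmod 2$. The parallelogram law gives
$$\Phi(x)+\Phi(y)-\Phi(z^+)-\Phi(z^-)=\tfrac12\{\Phi(v)-\Phi(\eta)\}.$$
Each square in $\Phi(v)$ exceeds the corresponding square in $\Phi(\eta)$ by a nonnegative multiple of 4. If all these differences vanish, then $v=\pm\eta$, so $\{x,y\}=\{z^+,z^-\}$ and (3.1) is an equality. Otherwise, the gap for $a\Phi$ is at least $2a$, and $\theta$ changes it by at most $2a$.

Hence every $p_\sigma$ belongs to $\mathcal L_d$. Poisson summation now gives $Z\gtrsim\varepsilon^{-d/2}$, so $Z\ge2$ when $\varepsilon$ is small in terms of $d$. The rest of the proof of Theorem 2 is unchanged. ∎

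## Appendix S2. Auxiliary lemmas and quoted results

The three lemmas below are standard, and we include their short proofs.

**Lemma 2.** Let $B\subset\mathbb R^d$ be compact, convex and symmetric, possibly of lower dimension, and let $t>0$.

(a) Any subset $S$ of a translate of $tB$ is covered by at most $(1+2t)^d$ translates of $B$ centered in $S$.

(b) For all $z$, $G(z+tB)\le(1+4t)^dG(B)$. Also, $\operatorname{vol}B\le2^dG(B)$.

(c) If $S,D$ are compact and $\mathbb Z^d+D=\mathbb R^d$, then $G(S)\le\operatorname{vol}(S+D)$ and $\operatorname{vol}S\le G(S+D)$.

*Proof.* For (a), take a maximal subset of $S$ whose pairwise distances in the norm of $B$ exceed one, and compare volumes in the span of $B$.

For (b), taking differences shows that every translate of $B/2$ has at most $G(B)$ lattice points. The first claim follows from (a). The second follows by averaging over translates.

For (c), $D$ contains a measurable fundamental domain $F$ of $\mathbb Z^d$. The sets $x+F$, $x\in S\cap\mathbb Z^d$, are disjoint subsets of $S+D$. The sets $x-F$, $x\in(S+D)\cap\mathbb Z^d$, cover $S$. ∎

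**Lemma 3** (Ewald, Larman and Rogers, 1970). Let $K$ be compact and convex, and let $y,z\in K$. If $y\in z+sB(z)$ with $0\le s<1$, then
$$(1-s)B(z)\subset B(y)\subset(1+s)B(z).$$
If $y+B(y)/5$ meets $z+B(z)/5$, then $B(y)\subset\frac32B(z)$ and $y\in z+\frac12B(z)$.

*Proof.* Write $y=z+su$ with $u\in B(z)$. The first inclusion follows from the convexity of $B(z)$. For $v\in B(y)$,
$$z\pm\frac v{1+s}=\frac{y\pm v}{1+s}+\frac{s(z-u)}{1+s}\in K,$$
which gives the second. For the last statement, apply both inclusions at a common point to get $\frac45B(y)\subset\frac65B(z)$. Then $y-z\in\frac15(B(y)+B(z))\subset\frac12B(z)$. ∎

**Lemma 4** (Assouad's method). Let $p_\sigma$ be pmfs indexed by $\sigma\in\{\pm1\}^I$, with $I$ countable. Suppose that for each $x$ in a set $S$, there is a coordinate whose flip always changes $p_\sigma(x)$ by at least $\Delta_x$, and changes the sample law by at most $1/2$ in total variation. Then the minimax risk of this family is at least $\frac14\sum_{x\in S}\Delta_x$.

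*Proof.* Draw $\sigma$ uniformly, and condition on all coordinates except the one attached to $x$. The two remaining sample laws have overlap at least $1/2$. By the triangle inequality, the conditional expectation of $|\hat p(x)-p_\sigma(x)|$ is at least $\Delta_x/4$. Sum over $x$. ∎

We use the following results without proof.

- **(F.1)** (Bárány and Larman, 1988; see also Bárány, 2008.) For every convex body $K\subset\mathbb R^d$ and $u>0$,
$$\operatorname{vol}\{z\in K:\operatorname{vol}B(z)\le u\}\lesssim u^{1-\gamma}(\operatorname{vol}K)^\gamma.$$

- **(F.2)** (Bronshtein, 1976.) For $0<\eta\le1$, the class $\mathcal F$ contains an $\eta$-net in the supremum norm whose log-cardinality is $\lesssim\eta^{-d/2}$.

- **(F.3)** (Yatracos, 1985; Devroye and Lugosi, 2001, Chapters 3 and 6.) Let $\mathcal G$ be a class of pmfs, and let $\mathcal Y=\{\{g>g'\}:g,g'\in\mathcal G\}$. Let $\Pi(n)$ be the largest number of subsets that $\mathcal Y$ cuts from $n$ points, and let $P_n$ be the empirical measure. Suppose $\hat p\in\mathcal G$ minimizes $\sup_{S\in\mathcal Y}|g(S)-P_n(S)|$ to within $1/n$. Then, for every pmf $p$,
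$$\mathrm E\|\hat p-p\|_1\le3\inf_{g\in\mathcal G}\|g-p\|_1+C\sqrt{\log(2\Pi(n))/n}.$$

- **(F.4)** (Faces of a hyperplane arrangement.) Any $m$ affine functions on $\mathbb R^k$ realize at most $(2m+1)^k$ sign patterns in $\{-,0,+\}^m$.

- **(F.5)** (Minkowski–Hlawka theorem; Hlawka, 1943.) There is a positive definite quadratic form $\Phi$ on $\mathbb R^d$ such that $\Phi\ge1$ on $\mathbb Z^d\setminus\{0\}$ and $\sqrt{\det\Phi}$ is at most the volume of the Euclidean unit ball. That volume is at most $(2\pi e/d)^{d/2}$.

- **(F.6)** (Reis and Rothvoss, 2023.) Let $K\subset\mathbb R^r$ be a convex body with covering radius $\mu=\min\{t:\mathbb Z^r+tK=\mathbb R^r\}$. There is an orthogonal projection $\pi$ of some rank $k\ge1$ such that $\pi\mathbb Z^r$ is a lattice and
$$\operatorname{vol}_k(\pi K)/\det(\pi\mathbb Z^r)\le(C_0\log^3(2r)/\mu)^k,$$
where $C_0$ is an absolute constant.

- **(F.7)** (Naszódi, Nazarov and Ryabogin, 2020, applied to the polar body about the Santaló point $z$.) For a convex body $K\subset\mathbb R^r$ and $0<\tau<1/2$, there is a polytope $P$ with at most $C^r\tau^{-(r-1)/2}$ facets such that $z+(1-\tau)(K-z)\subset P\subset K$.
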